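\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\dy}{\,\mathrm dy}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ple}{\preccurlyeq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\SN}{SN}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
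\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[The Slater number of the fermionic induced ensemble]{The Slater number of the\\ fermionic induced ensemble with many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Slater number of a state of $r$ fermions in $N$ modes is the least $k$ such that the state is a mixture of superpositions of $k$ Slater determinants. We study it for a random state $\rho$ induced by an environment of dimension $M$, as $r\to\infty$ with $N\ge 2r$. Put $D=\binom Nr$, $L=r(N-r)\log r$ and $\nu=r/N$. If $M/D\ge c>1$, the Slater number is typically $-\log\det(D\rho)/L$, up to an arbitrarily small relative error and a bounded additive one. If $M/D\le c<1$, it has order $(D/L)\log r$, so it drops by a factor of order $\log r$ around $M=D$. The state becomes a mixture of single determinants at the sharp threshold $M\sim D^2/(2(1-\nu+\nu^2)L)$. The quantity $L$ enters as the asymptotic logarithm of the degree of the Grassmannian.
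\end{abstract}

\maketitle

{\bf Keywords:} random fermionic states, Slater number, entanglement thresholds, secant varieties of Grassmannians

\tableofcontents

\section{Introduction}

A standard model for a typical mixed quantum state is the induced ensemble \cite{ZS}: one draws a random pure state of a system and an environment, and discards the environment. A larger environment leaves the system less entangled. For two distinguishable particles with $N$ levels each, Aubrun, Szarek and Ye \cite{ASY} proved that entanglement disappears abruptly when the environment has dimension $N^3$, up to logarithmic factors.

Dartois, Nechita and Tanasa \cite{DNT} introduced the versions of this model for identical particles. They showed that a typical state of two fermions fails the partial transposition criterion whenever the environment has dimension proportional to $N^2$. The cause is antisymmetry itself, since even a single Slater determinant fails the criterion. The correlations that remain once antisymmetry is discounted are measured by the \emph{Slater number} \cite{SCKLL,ESBL}, the fermionic counterpart of the Schmidt number. This suggests the question studied here: \emph{how many Slater determinants must be superposed to prepare a typical state of the fermionic induced ensemble?}

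We answer it when the number of particles is large. The following statement summarizes Corollary \ref{cor:ensemble} and Theorem \ref{thm:threshold}.

\begin{theorem}
Let $\rho$ be a random state of $r$ fermions in $N\ge2r$ modes, induced by an environment of dimension $M$. Let $D=\binom Nr$ and $\nu=r/N$. As $r\to\infty$, the following hold with probability tending to one.
\begin{itemize}
\item If $M/D\le c<1$, the Slater number has order $D/(r(N-r))$.
\item If $M/D\ge c>1$, the Slater number is asymptotic to
$$\frac{D+(M-D)\log(1-D/M)}{r(N-r)\log r}$$
when this quantity tends to infinity, and is bounded when this quantity is bounded.
\item The property of having Slater number one has a sharp threshold at
$$M\sim\frac{D^2}{2(1-\nu+\nu^2)\,r(N-r)\log r}.$$
\end{itemize}
\end{theorem}

The second formula is a ratio of two entropies. The numerator is the typical value of $-\log\det(D\rho)$, the relative entropy of the complex Gaussian measure of covariance $D\rho$ with respect to the standard one. The denominator is asymptotically the logarithm of the degree of the Grassmannian. Our main result, Theorem \ref{thm:main}, gives this formula for any state with Haar distributed eigenvectors and a regular spectrum. Thus the \emph{dimension} of the Grassmannian governs the Slater number below $M=D$, and its \emph{degree} governs it above.

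Several earlier results are close to ours. Oszmaniec and Ku\'s \cite{OK} showed that most fermionic states with a given, sufficiently pure, spectrum are not mixtures of determinants. Dartois and Radpay \cite{DR} studied the largest overlap of a random pure state with one determinant, including at fixed filling fraction. Blomenhofer and Casarotti \cite{BC} determined the asymptotic rank of a generic antisymmetric tensor, and the first item above is a quick consequence of their theorem and a dimension count. Our contribution is the second and third items. For distinguishable particles, the volume radius of the states of given Schmidt number was estimated up to constants in \cite{SWZ}. For mixtures of stabilizer states in dimension $D$, Liu and Liu \cite{LL} placed the threshold between $D^2/\log^2D$ and $D^2$, up to constants.

The estimates in \cite{ASY,SWZ,LL} rest on volumes, mean widths and inradii. To reach exact constants we construct the decompositions. We run a random walk that acquires one determinant per step and imitates the F\"ollmer process, which reaches a prescribed Gaussian law at least entropy cost \cite{Lehec}. Each step uses the planting method \cite{AC}. The scheme is related to greedy sparse regression codes \cite{VST}, and its analysis to the conditioning technique of \cite{Bolthausen}. Two deterministic lemmas then make the decomposition exact. One of them is a fermionic analogue of the Gurvits--Barnum ball \cite{GB}, which we derive from the Pauli principle.

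Section \ref{sec:def} contains the definitions and Section \ref{sec:results} the precise statements. The two deterministic lemmas are proved in Section \ref{sec:absorb}, and the lower bound on the Slater number in Section \ref{sec:degree}. Section \ref{sec:moments} gives a moment estimate, from which Section \ref{sec:threshold} deduces the threshold. The walk is built in Sections \ref{sec:plant} and \ref{sec:walk}, and Section \ref{sec:proof} completes the proof of the main result. Section \ref{sec:conclusion} lists the cases left open.

\section{Fermionic states, Slater number, symmetry}\label{sec:def}

The Hilbert space of $r$ fermions in $N$ modes is $\wedge^r\C^N$. By particle--hole duality we may and do assume $N\ge2r$. We put
$$D=\binom Nr,\qquad m=r(N-r),\qquad L=m\log r,\qquad \nu=r/N,$$
and identify $\wedge^r\C^N$ with $\C^D$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\|\cdot\|_1$ for the trace norm.

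A vector $v_1\wedge\dots\wedge v_r$ is called \emph{decomposable}. A \emph{Slater determinant} is a decomposable unit vector. Let $X$ be the set of Slater determinants and $\mathrm dx$ its $U(N)$-invariant probability measure, which is also invariant under phases. Let $\sigma_k$ be the set of sums of $k$ decomposable vectors, not necessarily orthogonal. Let $\cC_k$ be the convex cone generated by $\{\psi\psi^*:\psi\in\sigma_k\}$.

\begin{definition}
The \emph{Slater number} of a state $\rho$ is $\SN(\rho)=\min\{k:\rho\in\cC_k\}$. The \emph{fermionic induced ensemble} of parameters $(N,M,r)$ \cite{DNT} is the law of $GG^*/\Tr GG^*$, where $G$ is a $D\times M$ matrix of independent standard complex Gaussians.
\end{definition}

The cone $\cC_1$ is closed. A convex set in finite dimension contains the mean of any integrable random element of it. Hence $\E\psi\psi^*\in\cC_k$ for every square integrable random $\psi\in\sigma_k$.

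All limits are taken as $r\to\infty$, uniformly in $N\ge 2r$. Constants $C,c>0$ may depend on the fixed parameters $\kappa,\eta,\tau$ introduced below. We write
$$Y\ple Z\quad\text{if}\quad Y\le N^CZ\ \text{ for large } r.$$
We have $rN/2\le m\le rN$ and $\log D\le N=o(m)$. Also $N^C=D^{o(1)}$, so $0\le Y\ple D^{-c}$ implies $Y\to0$.

Put $D_j=\binom Nj$. Under $U(N)$, the operators on $\wedge^r\C^N$ split into inequivalent irreducible representations $\mathcal V_0,\dots,\mathcal V_r$. The space $\mathcal V_j$ has highest weight $(1^j,0^{N-2j},(-1)^j)$ and dimension $d_j=D_j^2-D_{j-1}^2$. We denote by $A_{(j)}$ the component of $A$ in $\mathcal V_j$. The eigenvalues in the next lemma are those of a Berezin transform \cite{Zhang}; we include a direct computation.

\begin{lemma}\label{lem:berezin}
For $A\in\mathcal V_j$ we have $D\int\ip x{Ax}\,xx^*\dx=\lambda_jA$, where $\lambda_j=\binom{N+1}j^{-1}\ge 1/(2D)$. Moreover,
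$$V:=\frac1D\sum_{j=1}^r\frac{d_j}{\lambda_j}\sim\frac{D^2}{1-\nu+\nu^2},$$
and $\lambda_j^2V\ge1/4$ for all $j\le r$ when $r$ is large.
\end{lemma}

\begin{proof}
By Schur's lemma the identity holds with $\lambda_j=D\|A\|_2^{-2}\int|\ip x{Ax}|^2\dx$. Take the highest weight vector $A$, which moves $j$ particles from the last $j$ modes to the first $j$ modes. Then $\|A\|_2^2=\binom{N-2j}{r-j}$. Up to sign, $\ip x{Ax}$ is the corresponding $j\times j$ minor of the projection onto the $r$-plane of $x$. Let $B$ be the upper left $j\times j$ block of this projection. It has the complex matrix beta law with parameters $(r,N-r)$. Averaging over permutations of the last $N-j$ modes and using the Cauchy--Binet formula gives
$$\binom{N-j}j\int|\ip x{Ax}|^2\dx=\E\det(B-B^2)=\prod_{i=0}^{j-1}\frac{(r-i)(N-r-i)}{(N-i)(N+1-i)}.$$
This yields $\lambda_j^{-1}=\binom{N+1}j=D_j+D_{j-1}\le 2D$.

With $\nu_j=j/(N+1)$, we have $d_j/\lambda_j=(D_j^3-D_{j-1}^3)/(1-\nu_j+\nu_j^2)$. The numerators are positive and sum to $D^3-1$. For fixed $\epsilon>0$, those with $j\le r-\epsilon N$ sum to $o(D^3)$. This gives the asymptotics of $V$. Finally, $\lambda_j^2V\ge\lambda_r^2V\sim(1-\nu)^2/(1-\nu+\nu^2)\ge1/3$.
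\end{proof}

\section{The Slater number --- statement of main results}\label{sec:results}

Let $\kappa>1$. We call a real diagonal $D\times D$ matrix $\Lambda$ \emph{$\kappa$-regular} if
$$\Tr\Lambda=D,\qquad \kappa^{-1}I\le\Lambda\le\kappa I,\qquad D\|\Lambda-I\|^2\le\kappa\|\Lambda-I\|_2^2 .$$
We then write $\Delta=\Lambda-I$, $\delta=\|\Delta\|$ and $\cI=-\log\det\Lambda$. With constants depending only on $\kappa$,
\begin{equation}\label{eq:I}
\cI=\Tr\big(\Delta-\log(I+\Delta)\big)\asymp\|\Delta\|_2^2\asymp D\delta^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\kappa>1$ and $\epsilon\in(0,1)$. There is a constant $C_{\kappa,\epsilon}$ with the following property. Let $\Lambda$ be $\kappa$-regular, let $U$ be Haar distributed on $U(D)$, and let $\rho=U\Lambda U^*/D$. As $r\to\infty$, uniformly in $N\ge2r$ and $\Lambda$, with probability tending to one,
$$(1-\epsilon)\frac{-\log\det(D\rho)}L\ \le\ \SN(\rho)\ \le\ (1+\epsilon)\frac{-\log\det(D\rho)}L+C_{\kappa,\epsilon}.$$
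\end{theorem}

For $t>1$, put $F(t)=1+(t-1)\log(1-1/t)$. This function decreases from $F(1^+)=1$, and $F(t)\sim1/(2t)$ at infinity.

\begin{corollary}\label{cor:ensemble}
Let $\rho$ follow the fermionic induced ensemble of parameters $(N,M,r)$, with $N\ge2r$.
\begin{enumerate}
\item Fix $c>1$ and $\epsilon\in(0,1)$. If $M\ge cD$, then with probability tending to one as $r\to\infty$,
$$(1-\epsilon)\frac{D\,F(M/D)}L\le\SN(\rho)\le(1+\epsilon)\frac{D\,F(M/D)}L+C_{c,\epsilon}.$$
\item For every $M$, almost surely, $\dfrac{D-M}{m+1}<\SN(\rho)\le\dfrac D{m+1}+m+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) We can write $D\rho=U\Lambda U^*$ with $U$ Haar distributed and independent of $\Lambda$. It suffices to show that, with probability tending to one, $\Lambda$ is $\kappa(c)$-regular and $\cI\sim DF(M/D)$. We may assume that $M/D$ has a limit in $[c,\infty]$. For a finite limit, the claim follows from the Mar\v{c}enko--Pastur law, whose logarithmic moment is $-F$, and the convergence of the extreme eigenvalues \cite{BS}. For an infinite limit, the spectrum of $\sqrt{M/D}\,\Delta$ converges to the semicircle law, extreme eigenvalues included \cite[Appendices A and B]{ASY}. Then $\cI\sim\|\Delta\|_2^2/2\sim D^2/(2M)$.

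(2) The closure of $\sigma_k$ is an affine cone of dimension at most $k(m+1)$. If $k(m+1)\le D-M$, it meets the range of $\rho$, a generic $M$-plane, only at $0$. For the upper bound we use \cite[Theorem 1.1]{BC}: an irreducible invariant cone of dimension $n$ in an irreducible representation of dimension $D$ has generic rank at most $D/n+n$. Here $n=m+1$, and every column of $G$ is generic.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\rho$ follow the fermionic induced ensemble of parameters $(N,M,r)$, and put
$$M_*=\frac{D^2}{2(1-\nu+\nu^2)L}.$$
Fix $\epsilon\in(0,1)$ and let $r\to\infty$ with $N\ge2r$. Then $\P[\SN(\rho)=1]$ tends to $0$ if $M\le(1-\epsilon)M_*$, and to $1$ if $M\ge(1+\epsilon)M_*$.
\end{theorem}

\section{From approximate to exact decompositions}\label{sec:absorb}

\begin{lemma}\label{lem:pauli}
Let $W$ be Hermitian, and suppose that $p(x)=\ip x{Wx}$ is nonnegative on $X$. Then
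$$\int p^2\dx\le(r+1)\Big(\int p\dx\Big)^2.$$
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_r$ be independent standard Gaussian vectors in $\C^N$. Put $p_0=p(g_1\wedge\dots\wedge g_r)$, and let $p_i$ be its expectation over $g_1,\dots,g_i$. For fixed $g_{i+1},\dots,g_r$, we have $p_{i-1}=\ip{g_i}{Bg_i}$ with $B\ge0$ and $\Tr B=p_i$.

Take any orthonormal basis $(e_a)$ of $\C^N$. For $|S|=i$ put $\pi_S=p(e_S\wedge g_{i+1}\wedge\dots\wedge g_r)\ge0$, where $e_S=\bigwedge_{a\in S}e_a$. Then
$$\ip{e_1}{Be_1}=(i-1)!\sum_{S\ni1}\pi_S,\qquad\Tr B=i!\sum_S\pi_S .$$
Hence $\|B\|\le\Tr B/i$, which is the Pauli principle for $W$. It follows that
$$\E_{g_i}p_{i-1}^2=(\Tr B)^2+\Tr B^2\le(1+1/i)\,p_i^2 .$$
Iterating, $\E p_0^2\le(r+1)(\E p_0)^2$. Finally, $g_1\wedge\dots\wedge g_r=Rx$ with $x$ uniform on $X$ and independent of $R\ge0$, and $\E R^4\ge(\E R^2)^2$.
\end{proof}

For Hermitian $A$, define a norm by
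$$\tn A=\min\Big\{\|f\|_{L^2(X)}:\ f\text{ real},\ A=D\int f(x)\,xx^*\dx\Big\}.$$
We have $\tn I=1$. Taking $f(x)=\sum_j\lambda_j^{-1}\ip x{A_{(j)}x}$ and using Lemma \ref{lem:berezin} gives
\begin{equation}\label{eq:tn}
\tn A^2\le\sum_j\frac{\|A_{(j)}\|_2^2}{D\lambda_j}\le2\|A\|_2^2 .
\end{equation}

\begin{corollary}\label{cor:ball}
If $\tn A\le(r+1)^{-1/2}$, then $I+A\in\cC_1$. In particular, for $N\ge2r$, every state with $\|\rho-I/D\|_2\le1/(D\sqrt{2r+2})$ is a mixture of Slater determinants.
\end{corollary}

\begin{proof}
For $W,p$ as in Lemma \ref{lem:pauli} and an optimal $f$, the Cauchy--Schwarz inequality gives $\Tr W(I+A)=D\int p\,(1+f)\dx\ge0$. Conclude by duality.
\end{proof}

The second lemma is an instance of Maurey's empirical method.

\begin{lemma}\label{lem:round}
For $k,n\ge1$, $\psi\in\sigma_k$ and $\chi\in\C^D$, we have $\chi\chi^*+\frac2n\|\chi-\psi\|^2I\in\cC_{k+n}$.
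\end{lemma}

\begin{proof}
Assume $e=\chi-\psi\ne0$. Let $e_a$ be the nonzero components of $e$ along an orthonormal basis of Slater determinants, and let $Q$ be the projection onto their span. Let $z_1,z_2,\dots$ be independent, each equal to $e_a/\pi_a$ with probability $\pi_a=\|e_a\|^2/\|e\|^2$. Then $\E z_1=e$ and $\E z_1z_1^*=\|e\|^2Q$. The vector $\psi+(z_1+\dots+z_n)/n\in\sigma_{k+n}$ has second moment $\chi\chi^*+(\|e\|^2Q-ee^*)/n$. The vector $(z_1+z_2)/\sqrt{2n}\in\sigma_2$ has second moment $(\|e\|^2Q+ee^*)/n$. Add these, and use $I-Q\in\cC_1$.
\end{proof}

\section{The degree of the Grassmannian and the lower bound}\label{sec:degree}

Call a random Hermitian matrix $B$ \emph{$s$-subgaussian} if $\P[|\Tr BA|>ts\|A\|_2]\le2e^{-t^2/2}$ for all $t>0$ and all traceless Hermitian $A$. A $1$-Lipschitz function on $(U(D),\|\cdot\|_2)$ deviates from its mean by more than $t$ with probability at most $2e^{-cDt^2}$ \cite[Chapter 5]{Meckes}. Hence, for Hermitian $A$ and real $b$,
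\begin{equation}\label{eq:haar}
UAU^*\ \text{ is $s$-subgaussian with }\ s=C\|A-bI\|/\sqrt D .
\end{equation}

\begin{lemma}\label{lem:net}
For each $k\ge1$ there is a finite set $\cN$ of unit vectors in $\overline{\sigma_k}$, with $\log|\cN|\le(1+o(1))kL$, such that for every $s$-subgaussian $B$,
$$\Big\|\sup_{v\in\sigma_k,\ \|v\|=1}\ \min_{v'\in\cN}\big|\ip v{Bv}-\ip{v'}{Bv'}\big|\Big\|_{L^4}=o\big(s\sqrt{kL}\big).$$
Both estimates are uniform in $k$.
\end{lemma}

\begin{proof}
The degree of the Grassmannian in its Pl\"ucker embedding is the number of standard Young tableaux of shape $r\times(N-r)$ \cite[Section 14.7]{Fulton}. A tableau is determined by the row of each entry, so this degree is at most $r^m=e^L$. The variety $Y=\P(\overline{\sigma_k})$ is the closure of a linear projection of the ruled join of $k$ copies of the Grassmannian. Degrees multiply under ruled joins and do not increase under projections. Thus $\deg Y\le e^{kL}$ and $n=\dim Y\le2km$.

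By the theorems of Wirtinger and Lelong \cite{Chirka}, $Y$ has Fubini--Study volume $(\pi^n/n!)\deg Y$, and a ball of radius $t<\pi/2$ centred on $Y$ contains at least $(\pi^n/n!)\sin^{2n}t$ of this volume. So for $t\le1$, a maximal $t$-separated subset of $Y$ in the metric $\|vv^*-v'v'^*\|_2$ has at most $e^{kL}(C/t)^{4km}$ points. Take for $\cN$ such a set with $t=1/\log r$. By Dudley's entropy bound, the norm in the statement is at most
\[Cs\int_0^{1/\log r}\sqrt{kL+4km\log(C/t)}\,\mathrm dt=o\big(s\sqrt{kL}\big).\qedhere\]
\end{proof}

\begin{proposition}\label{prop:lower}
The lower bound in Theorem \ref{thm:main} holds.
\end{proposition}

\begin{proof}
Let $k=\lfloor(1-\epsilon)\cI/L\rfloor$. We may assume $k\ge1$, so that $\cI\ge L$. Put $B=U\Lambda^{-1}U^*$. Since $\Tr\rho B=1$, the event $\SN(\rho)\le k$ forces $\ip v{Bv}\le1$ for some unit vector $v\in\sigma_k$. By \eqref{eq:I} and \eqref{eq:haar}, $B$ is $s$-subgaussian with $s=C\sqrt\cI/D$. By Lemma \ref{lem:net}, outside an event of probability $o(1)$, some $v'\in\cN$ then satisfies $\ip{v'}{Bv'}\le1+\epsilon\cI/(2D)$.

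Computing a Gaussian integral in polar coordinates gives $\E\ip{v'}{Bv'}^{-D}=\det\Lambda=e^{-\cI}$ for every fixed unit vector $v'$. By Markov's inequality, such a point of $\cN$ exists with probability at most $|\cN|\,e^{\epsilon\cI/2}e^{-\cI}=o(1)$.
\end{proof}

\section{Moments of the overlap}\label{sec:moments}

Put $\mu_j=\iint|\ip xy|^{2j}\dx\dy$. Write $g_1\wedge\dots\wedge g_r=Rx$ as in Lemma \ref{lem:pauli}. Then $R^2$ is a product of independent Gamma variables with parameters $N-r+1,\dots,N$. For fixed $y\in X$, so is $R^2|\ip xy|^2$, with parameters $1,\dots,r$. Dividing their moments gives
\begin{equation}\label{eq:mu}
\mu_j=\prod_{i=1}^r\prod_{l=1}^{N-r}\frac{i+l-1}{i+l-1+j}\le\Big(1+\frac jN\Big)^{-m},\qquad
\frac{\mu_{j+1}}{\mu_j}=\frac{\binom{r+j}r}{\binom{N+j}r}\le\Big(\frac{r+j}{N+j}\Big)^r .
\end{equation}
In particular, $\mu_j\ple D^{-j}$ for fixed $j$. Let $j_0=2rN$. Put $\tilde\mu_j=4^j\mu_j$ for $j\le j_0$ and $\tilde\mu_j=\tilde\mu_{j_0}$ for $j>j_0$, so that $\mu_j\le\tilde\mu_j$ for all $j$.

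Fix $\eta\in(0,1/2)$. For a standard real Gaussian $Z$, set
$$\alpha=\sqrt{2(1-\eta)L},\qquad w=\frac{\mathbf 1_{[\alpha,\infty)}}{\P[Z\ge\alpha]}=\sum_{n\ge0}c_n\mathrm h_n ,$$
where the $\mathrm h_n$ are the orthonormal Hermite polynomials. Recall that $\E\,\mathrm h_n(Z)\mathrm h_{n'}(Z')=\mathbf 1_{n=n'}(\E ZZ')^n$ for jointly Gaussian standard $Z,Z'$. We have $c_0=1$, and the Mills ratio bounds give $\alpha\le c_1\le2\alpha$. For $n\ge1$, integration by parts gives $c_n=c_1\E(\alpha+\mathrm iZ)^{n-1}/\sqrt{n!}$. Consequently
\begin{equation}\label{eq:cn}
c_n^2\le\frac{(4\alpha^2)^n}{n!}\quad(n\le\alpha^2),\qquad\sum_nc_n^2=\frac1{\P[Z\ge\alpha]}\ple e^{(1-\eta)L}.
\end{equation}

\begin{lemma}\label{lem:hermite}
Let $q\in\{2,3\}$, and let $j\mapsto n(j)$ be injective with $n(j)\le2j$. Then $\sum_{j\ge q}c_{n(j)}^2\,\tilde\mu_j\ple D^{-q}$.
\end{lemma}

\begin{proof}
Let $j_1=Nr^{1-\eta/2}$. For $j\ge j_1$, \eqref{eq:mu} gives $\tilde\mu_j\le4^{j_0}e^{-(1-\eta/2)L}$. By \eqref{eq:cn}, these terms sum to at most $e^{-\eta L/2+O(m)}\le D^{-3}$.

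For $j<j_1$ we have $2j\le\alpha^2$, so the $j$-th term is at most $T_j=(4\alpha^2)^{2j}4^j\mu_j/(2j)!$. If $N\le j<j_1$, then
$$T_j\le(Cr\log r)^{2j_1}2^{-m}=e^{o(m)}2^{-m},$$
and these terms also sum to at most $D^{-3}$. If $1\le j\le N$, then $(r+j)/(N+j)$ is at most both $3/4$ and $(r+1)j/N$. Hence, for large $r$,
$$\frac{T_{j+1}}{T_j}\le\frac{16\alpha^4}{j^2}\Big(\frac{r+j}{N+j}\Big)^r\le Cr^4(\log r)^2\Big(\frac34\Big)^{r-2}\le\frac12 .$$
The remaining terms therefore sum to at most $2T_q\ple D^{-q}$.
\end{proof}

\section{The threshold for mixtures of Slater determinants}\label{sec:threshold}

For Hermitian $A$, put $\mathsf g(A)=\min\{t\ge0:tI+A\in\cC_1\}$. This function is sublinear, and $\mathsf g(A)\le\sqrt{2r+2}\,\|A\|_2$ by Corollary \ref{cor:ball}. A state has Slater number one exactly when $\mathsf g(D\rho-I)\le1$. Let $H$ be a standard Gaussian vector in the space of traceless Hermitian matrices.

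\begin{proposition}\label{prop:gauge}
As $r\to\infty$, we have $\E\,\mathsf g(H)\sim\sqrt{V/(2L)}\sim\sqrt{M_*}$.
\end{proposition}

\begin{proof}
Put $B=V^{-1/2}\sum_{j\ge1}\lambda_j^{-1}H_{(j)}$ and $f(x)=\ip x{Bx}$. By Lemma \ref{lem:berezin},
\begin{equation}\label{eq:P}
D\int f(x)\,xx^*\dx=H/\sqrt V .
\end{equation}
The kernels $K_j(x,y)=\Tr[(xx^*)_{(j)}(yy^*)_{(j)}]$ are positive semidefinite, sum to $|\ip xy|^2$, and satisfy $K_j(x,x)=d_j\lambda_j/D$. The Gaussian field $f$ has covariance $K=\sum_{j\ge1}K_j/(\lambda_j^2V)$. So $f$ has unit variance, and the kernel $4|\ip xy|^2-K$ is positive semidefinite. By the Schur product theorem,
$$\iint K^n|\ip xy|^2\dx\dy\le\tilde\mu_{n+1}$$
for $n<j_0$. The bound persists for $n\ge j_0$, since the integrand is then at most $K^{j_0}$, whose integral is at most $\tilde\mu_{j_0}$.

Expanding $w$ and using \eqref{eq:P}, we get
$$\cC_1\ni D\int w(f(x))\,xx^*\dx=I+\frac{c_1H}{\sqrt V}+R,\qquad\E\|R\|_2^2\le D^2\sum_{n\ge2}c_n^2\tilde\mu_{n+1}\ple D^{-1},$$
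by Lemma \ref{lem:hermite}. Thus $\E\,\mathsf g(c_1H/\sqrt V)\le1+\E\,\mathsf g(-R)=1+o(1)$. As $c_1\ge\alpha$ and $\eta$ is arbitrary, this proves the upper bound.

For the lower bound, note that $\mathsf g(H)I+H$ lies in $\cC_1$ and has trace $D\,\mathsf g(H)$. Pairing it with the traceless matrix $B$ and using \eqref{eq:P} gives $\sqrt V\,\|f\|_{L^2(X)}^2\le\mathsf g(H)\max f$. By the Cauchy--Schwarz inequality,
$$\sqrt V\,\big(\E\|f\|_{L^2(X)}\big)^2\le\E\,\mathsf g(H)\cdot\E\max f .$$
The norm $\|f\|_{L^2(X)}$ has second moment one and is a $\sqrt{2/V}$-Lipschitz function of $H$. By the Gaussian Poincar\'e inequality its mean tends to one. The matrix $B$ is $2$-subgaussian, so Lemma \ref{lem:net} with $k=1$ gives $\E\max f\le\sqrt{2\log|\cN|}+o(\sqrt L)\le(1+o(1))\sqrt{2L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
We use \cite[Propositions 3.1 and 3.3]{ASY}. Consider a convex body of states containing the Hilbert--Schmidt ball of radius $\varrho$ about $I/D$, and take its gauge with respect to this centre. If $D\to\infty$ and $M/D\to\infty$, the mean gauge of $\rho-I/D$ is asymptotic to that of $H/(D\sqrt M)$, uniformly in the body. If $M\ge D$, the gauge of $\rho-I/D$ deviates from its median by $t$ with probability at most $Ce^{-cM}+Ce^{-cD^2M\varrho^2t^2}$.

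For the states in $\cC_1$ we may take $D^2\varrho^2=1/(2r+2)$, and the gauge never exceeds $D\sqrt{2r+2}$. So, for $M\ge D^{3/2}$, Proposition \ref{prop:gauge} gives
$$\mathsf g(D\rho-I)=(1+o(1))\sqrt{M_*/M}+o(1)$$
in probability. This proves the theorem in that range.

For $2D\le M\le D^{3/2}$ and for $M\le D/2$, the lower bounds of Corollary \ref{cor:ensemble} apply; these are already proved. For $D/2\le M\le2D$, add four independent copies of $GG^*$. This shows that $\P[\SN(\rho)=1]^4$ is at most the corresponding probability for the parameter $4M$, which tends to zero.
\end{proof}

\section{Planting one determinant}\label{sec:plant}

We now correlate a determinant with a random direction, while almost preserving both the law of the direction and the isotropy of the determinant. Let $S$ be the unit sphere of $\C^D$. For Hermitian $Y$ and $u\in S$, put
$$\Phi_Y(x)=D\ip x{Yx}-\Tr Y,\qquad\cT(u)=\frac{c_2}{\sqrt2}\int\Phi_{uu^*}(x)\,xx^*\dx .$$

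\begin{lemma}\label{lem:plant}
There are a number $\beta\in(0,1)$ with $D\beta^2\ge(1-\eta-o(1))L$ and a Markov chain $v\to u\to x$ in $S\times S\times X$ such that:
\begin{enumerate}
\item $v$ and $x$ are uniform, and the law of $u$ given $x$ is invariant under all unitaries of $\C^D$ that fix $x$;
\item $\E\|u-v\|^2\ple D^{-3}$;
\item $\E\big\|\E[x\,|\,u]-\beta u\big\|^2\ple D^{-2}$;
\item $\E\big\|\E[xx^*\,|\,u]-I/D-\cT(u)\big\|_2\ple D^{-3/2}$ and $\E\|\cT(u)\|_2\ple D^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under a reference measure $\P_0$, let $g$ be standard Gaussian in $\C^D$ and let $x\in X$ be uniform and independent of $g$. The field $f(x)=\sqrt2\operatorname{Re}\ip xg$ has covariance $\operatorname{Re}\ip xy$. Let $\P$ have density $w(f(x))$ with respect to $\P_0$, and put $u=g/\|g\|$. The assertions about $(u,x)$ in (1) are immediate.

Let $J_0,J_1,J_2$ be the integrals of $1$, $x$, $xx^*$ against $w(f(x))\dx$. By phase invariance, the $n$-th Hermite term of $J_l$ vanishes unless $n+l$ is even. Its squared norm in $L^2(\P_0)$ is then at most $c_n^2\mu_{(n+l)/2}$. We keep the terms with $n\le2$, bound the rest by Lemma \ref{lem:hermite}, and set $\bar J_l=\E_0[J_l\,|\,u]$. The phase average of $\mathrm h_2(f(x))$ is $(|\ip xg|^2-1)/\sqrt2$, and $\E_0[\|g\|^2\,|\,u]=D$. With $\beta=c_1\E_0\|g\|/(\sqrt2D)$ we obtain
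\begin{equation}\label{eq:J}
\|\bar J_0-1\|_{L^2}\ple D^{-1},\quad\|\bar J_1-\beta u\|_{L^2}\ple D^{-1},\quad\|\bar J_2-I/D-\cT\|_{L^2}\ple D^{-3/2},\quad\|\cT\|_{L^2}\ple D^{-1}.
\end{equation}
Here the measure is $\P_0$, and matrices carry the Hilbert--Schmidt norm. The bounds on $\beta$ follow from $\alpha\le c_1\le2\alpha$.

Under $\P$, the vector $u$ has density $\bar J_0$, so its relative entropy with respect to the uniform law is at most $\|\bar J_0-1\|_{L^2}^2$. By Talagrand's transport inequality on the sphere \cite{OV}, the squared Wasserstein distance to the uniform law is at most $C/D$ times the relative entropy. This provides $v$ and proves (2).

Next, $\E[x\,|\,u]=\bar J_1/\bar J_0$. Splitting according to whether $\bar J_0\ge1/2$, we bound the left side of (3) by
$$2\,\E_0\|\bar J_1-\bar J_0\beta u\|^2+4\,\P_0[\bar J_0<1/2]\ple D^{-2}.$$
The two expectations in (4) equal $\E_0\|\bar J_2-\bar J_0(I/D+\cT)\|_2$ and $\E_0[\bar J_0\|\cT\|_2]$. They are bounded by \eqref{eq:J} and the Cauchy--Schwarz inequality.
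\end{proof}

\section{A random walk with one determinant per step}\label{sec:walk}

Put $\ell=(1-2\eta)L$. The idea is that one more determinant turns a covariance $\Gamma$ approximately into $(I+A)\Gamma(I+A)+hI$, provided that $\Tr(A\Gamma A)\le h\ell$. The following proposition iterates this operation and controls the errors.

\begin{proposition}\label{prop:walk}
For each $\kappa$ there is $C_0=C_0(\kappa)$ such that the following holds for every fixed $\tau>0$ small enough in terms of $\kappa$. Let $\Lambda\ne I$ be $\kappa$-regular, and put
$$k=\big\lceil(1+C_0\tau)\cI/\ell+\tau^{-2}\big\rceil+2,\qquad\epsilon_0=\sqrt k\,D^{-1/4}.$$
There are random vectors $\psi\in\sigma_k$ and $\chi\in\C^D$, defined jointly with a Haar unitary $U$, such that $\cE=\E[\chi\chi^*\,|\,U]-U\Lambda U^*$ satisfies
$$\|\psi-\chi\|_{L^2}\ple\epsilon_0,\qquad\E\|\cE\|_2\ple1+\epsilon_0 .$$
If $k\le D^{1/4}$, then also $\E\tn\cE\ple D^{-1/4}$.
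\end{proposition}

The proof occupies this section. By \eqref{eq:I}, we have $k=o(D)$ and $\delta\sqrt D\ple\sqrt k$.

\medskip
\noindent{\bf The schedule.} For $t\in[\tau,1]$, define
$$\Lambda(t)=tI+\frac{t^2-\tau^2}{1-\tau^2}\Delta,\qquad J(t)=t\Tr\big[\Delta^2(I+t\Delta)^{-1}\big].$$
Then $\Lambda(\tau)=\tau I$ and $\Lambda(1)=\Lambda$. The formula for $J$ defines an increasing function on $[0,1]$ with integral $\cI$. For $0<h\le\min(\tau^2,1-t)$, define a diagonal matrix $A>-I$ by
$$\Lambda(t+h)=(I+A)^2\Lambda(t)+hI .$$
Entry by entry, with constants depending only on $\kappa$,
$$\Lambda(t)=t(I+t\Delta)(1+O(\tau)),\qquad A=h\Delta(I+t\Delta)^{-1}(1+O(\tau)).$$
Hence $\Tr A^2\Lambda(t)\le(1+C_0\tau)h^2J(t)$ for some $C_0(\kappa)$. Start from $t_1=\tau$ and set
$$t_{i+1}=t_i+h_i,\qquad h_i=\min\Big\{\tau^2,\ 1-t_i,\ \frac\ell{(1+C_0\tau)J(t_i)}\Big\},$$
until $t_T=1$. When the minimum is the third term, the step uses at least $\ell/(1+C_0\tau)$ of the integral of $J$. Therefore $T\le k$.

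Write $\Lambda_i=\Lambda(t_i)$, let $A_i$ be the matrix of step $i$, and put $q_i=\Tr A_i^2\Lambda_i$. From now on constants may depend on $\tau$. We have
\begin{equation}\label{eq:schedule}
q_i\le h_i\ell,\qquad\|A_i\|\asymp h_i\delta,\qquad q_i\asymp D\|A_i\|^2,\qquad|\Tr A_i|\le CD\delta\|A_i\| .
\end{equation}
The third relation uses \eqref{eq:I}. The fourth holds because $A_i$ is a multiple of the traceless matrix $\Delta$, up to an error of operator norm $O(h_i\delta^2)$.

\medskip
\noindent{\bf The construction.} We define determinants $x_i$, vectors $\psi_i\in\cY_i:=\operatorname{span}(x_1,\dots,x_i)$ and unitaries $U_i$. Let $P_i$ be the projection onto $\cY_i$. Let $\cF_i$ be the $\sigma$-field generated by $U$ and all the randomness used up to the definition of $(x_i,\psi_i,U_i)$. Let $\cG_i\subset\cF_i$ be generated by $x_j$, $\psi_j$ and $U_i^*x_j$ for $j\le i$. We maintain the following property.
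\begin{quote}
$(*)$ Given $\cG_i$, the matrix $U_i$ is uniform among the unitaries whose adjoint agrees with $U_i^*$ on $\cY_i$.
\end{quote}
Start with $U_1=U$, an independent uniform $x_1$, and $\psi_1=\sqrt{\tau D}\,x_1$. Then $(*)$ holds. At step $i<T$, put
$$a_i=U_iA_iU_i^*\psi_i,\qquad b_i=(I-P_i)a_i .$$
The vector $U_i^*a_i$ and the subspace $U_i^*\cY_i$ are $\cG_i$-measurable. Hence so are $\|a_i\|$, $P_ia_i$ and $U_i^*b_i$. Choose a $\cG_i$-measurable unit vector $e_i\perp U_i^*\cY_i$ with $U_i^*b_i=\|b_i\|e_i$, and put $\theta_i=U_ie_i$. By $(*)$, given $\cG_i$, the vector $\theta_i$ is uniform on the unit sphere of $\cY_i^\perp$. Using fresh randomness, proceed as follows.

\begin{enumerate}
\item Draw $z$ uniformly in $S$, and put $v_i=P_iz+\|(I-P_i)z\|\,\theta_i$. Draw $u_i$ from $v_i$, and $x_{i+1}$ from $u_i$, by the transition kernels of Lemma \ref{lem:plant}. Given $\cG_i$, the vector $v_i$ is uniform. So $(v_i,u_i,x_{i+1})$ has the law of that lemma and is \emph{independent of $\cG_i$}. Moreover $\E[v_i\,|\,\cF_i]=\gamma_i\theta_i$, where $\gamma_i\ge1-k/D$ depends only on $\dim\cY_i$.

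\item Let $\zeta_i\in\C$ satisfy
$$|\zeta_i|^2=\frac{Dh_i\|a_i\|^2}{q_i},\qquad\operatorname{Re}\zeta_i=\frac{\|b_i\|}{\beta\gamma_i},$$
with an independent fair sign for its imaginary part. This is possible because $q_i\le h_i\ell$ and, for large $r$, $D\beta^2\gamma_i^2\ge\ell$. Put
$$\psi_{i+1}=\psi_i+P_ia_i+\zeta_ix_{i+1}.$$

\item Let $\theta_i'$ be the normalization of $(I-P_i)u_i$. Choose a unitary $R_i$ that fixes $\cY_i$ pointwise, with $R_i\theta_i=\theta_i'$ and $\|R_i-I\|=\|\theta_i-\theta_i'\|$. An element of $SU(2)$ acting on a plane of $\cY_i^\perp$ that contains both vectors does this. Put $U_{i+1}=R_iU_i$.
\end{enumerate}

We check $(*)$ at time $i+1$. Given $\cG_i$, the new random variables depend on $U_i$ only through $\theta_i$. Conditionally on $\cG_i$ and on them, $U_{i+1}$ is therefore uniform among the unitaries that send $e_i$ to $\theta_i'$ and whose adjoint agrees with $U_i^*$ on $\cY_i$. Now condition only on $(\cG_i,\zeta_i,x_{i+1})$. By Lemma \ref{lem:plant}(1), the law of $\theta_i'$ is invariant under the unitaries that fix $\cY_{i+1}$ pointwise. So the law of $U_{i+1}$ is invariant under left multiplication by these unitaries. Conditioning further on $U_{i+1}^*x_{i+1}$ gives $(*)$.

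\medskip
\noindent{\bf Comparison with a linear recursion.} By \eqref{eq:schedule}, $\|a_i\|\le Ch_i\|\psi_i\|$ and $|\zeta_i|^2\le Ch_i\|\psi_i\|^2$. The vector $x_{i+1}$ is centred and independent of $(\cG_i,\zeta_i)$. Thus $\E\|\psi_{i+1}\|^4\le(1+Ch_i)\E\|\psi_i\|^4$, and since $\sum h_i\le1$,
\begin{equation}\label{eq:psi}
\|\psi_i\|_{L^4}\le C\sqrt D .
\end{equation}
Outside an event of probability $e^{-cD}$ we have $\|(I-P_i)v_i\|\ge1/2$, and then $\|\theta_i-\theta_i'\|\le4\|u_i-v_i\|$. Lemma \ref{lem:plant}(2) gives $\E\|R_i-I\|^2\ple D^{-3}$. Summing over the steps and using $\|U_i-U\|\le2$, we get for the operator norm
\begin{equation}\label{eq:U}
\|U_i-U\|_{L^2}\ple kD^{-3/2},\qquad\|U_i-U\|_{L^4}\ple D^{-1/4}.
\end{equation}

Write $\hat A_i=UA_iU^*$ and $\hat\Lambda_i=U\Lambda_iU^*$, and put $y_i=\E[\zeta_ix_{i+1}\,|\,\cF_i]$. By the choice of $\operatorname{Re}\zeta_i$,
$$y_i-b_i=\frac{\|b_i\|}{\beta\gamma_i}\,\E\Big[\E[x_{i+1}\,|\,u_i]-\beta v_i\ \Big|\ \cF_i\Big].$$
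The norm $\|b_i\|$ is independent of $(u_i,v_i)$, and $\beta\ge D^{-1/2}$. So Lemma \ref{lem:plant}(2),(3) and \eqref{eq:schedule}--\eqref{eq:U} give
\begin{equation}\label{eq:drift}
\|y_i-b_i\|_{L^2}+\|a_i-\hat A_i\psi_i\|_{L^2}\ple\sqrt{q_i}\,D^{-1/4}\ple h_i\epsilon_0 .
\end{equation}
Define $\chi_1=\psi_1$ and
$$\chi_{i+1}=(I+\hat A_i)\chi_i+(\zeta_ix_{i+1}-y_i).$$
The vectors $\psi_i$ satisfy the same recursion with the extra term $(y_i-b_i)+(a_i-\hat A_i\psi_i)$. Since $\prod_i(1+\|A_i\|)\le C$, we conclude that
\begin{equation}\label{eq:close}
\|\psi_i-\chi_i\|_{L^2}\ple\epsilon_0 .
\end{equation}
We take $\psi=\psi_T\in\sigma_k$ and $\chi=\chi_T$. This proves the first estimate of Proposition \ref{prop:walk}.

\medskip
\noindent{\bf The covariance.} Put $\cE_i=\E[\chi_i\chi_i^*\,|\,U]-\hat\Lambda_i$, so that $\cE_1=0$ and $\cE_T=\cE$. The vector $\zeta_ix_{i+1}-y_i$ has mean zero given $\cF_i$. Lemma \ref{lem:plant}(4) therefore gives
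\begin{equation}\label{eq:rec}
\cE_{i+1}=(I+\hat A_i)\cE_i(I+\hat A_i)+h_i\omega_iI+Z_i+Z_i',
\end{equation}
where
$$\omega_i=\frac{\E[\|a_i\|^2\,|\,U]}{q_i}-1,\qquad Z_i=\E\big[|\zeta_i|^2\cT(u_i)-y_iy_i^*\,\big|\,U\big],\qquad\E\|Z_i'\|_2\ple h_iD^{-1/2}.$$
Here we used that $|\zeta_i|$ is independent of $u_i$ and that $\E|\zeta_i|^2\le Ch_iD$. The same facts and $\E\|y_i\|^2\le Cq_i\le Ch_i\ell$ give $\E\|Z_i\|_2\ple h_i$.

To bound $\omega_i$, use \eqref{eq:psi}, the first bound in \eqref{eq:U}, and \eqref{eq:close}:
$$\E\big|\|a_i\|^2-\|\hat A_i\chi_i\|^2\big|\ple\|A_i\|^2\big(kD^{-1/2}+\epsilon_0\sqrt D\big)\ple q_i\epsilon_0D^{-1/2}.$$
Also $\E[\|\hat A_i\chi_i\|^2\,|\,U]=q_i+\Tr\hat A_i^2\cE_i$, and $|\Tr\hat A_i^2\cE_i|\le Cq_iD^{-1/2}\|\cE_i\|_2$. Hence
\begin{equation}\label{eq:omega}
\sqrt D\,\E|\omega_i|\le C\,\E\|\cE_i\|_2+N^C\epsilon_0 .
\end{equation}
Inserting these bounds in \eqref{eq:rec},
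$$\E\|\cE_{i+1}\|_2\le(1+Ch_i)\,\E\|\cE_i\|_2+h_iN^C(1+\epsilon_0).$$
Thus $\E\|\cE_i\|_2\ple1+\epsilon_0$ for all $i$, which is the second estimate.

\medskip
\noindent{\bf Short walks.} Suppose that $k\le D^{1/4}$. Then $\epsilon_0\le1$ and $\delta\ple D^{-3/8}$. Also $\E\|\cE_i\|_2\ple1$, and $\E|\omega_i|\ple D^{-1/2}$ by \eqref{eq:omega}. Sum \eqref{eq:rec} over $i$, using $\tn I=1$ and \eqref{eq:tn}. We see that it suffices to prove
\begin{equation}\label{eq:Z}
\E\tn{Z_i}\ple h_iD^{-1/4}.
\end{equation}

Since $\cY_i\subset\sigma_k$, Lemma \ref{lem:net} with \eqref{eq:haar} and \eqref{eq:schedule} gives
$$\|P_i\hat A_iP_i\|_{L^4}\le\frac{|\Tr A_i|}D+C\|A_i\|\sqrt{kL/D}\ple\|A_i\|D^{-1/4}.$$
As $\psi_i=P_i\psi_i$, \eqref{eq:psi} and \eqref{eq:drift} yield $\|P_ia_i\|_{L^2}\ple\sqrt{q_i}\,D^{-1/4}$. Further, $\|u_i-\theta_i\|\le\|u_i-v_i\|+2\|P_iz\|$, so $\E[\|u_i-\theta_i\|^2\,|\,\cG_i]\ple k/D$. Together with \eqref{eq:drift} and \eqref{eq:close}, this shows that both $y_i$ and $\|a_i\|u_i$ are at $L^2$ distance $\ple\sqrt{q_i}\,D^{-1/4}$ from $\hat A_i\chi_i$. Put
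$$Y=\frac{\hat A_i^2\hat\Lambda_i}{q_i},\qquad Y'=\frac{\E[\|a_i\|^2u_iu_i^*\,|\,U]}{q_i},\qquad Y''=\frac{\E[y_iy_i^*\,|\,U]}{q_i}.$$
The conditional second moment of $\hat A_i\chi_i$ is $q_iY+\hat A_i\cE_i\hat A_i$, and $\E\|\hat A_i\cE_i\hat A_i\|_1\ple q_iD^{-1/2}$. Therefore
$$\E\|Y'-Y\|_1+\E\|Y''-Y\|_1\ple D^{-1/4}.$$
By \eqref{eq:schedule} we also have $\|Y\|_2^2\le C/D$. By the definition of $\cT$ and \eqref{eq:tn},
$$\tn{Z_i}\le h_i|c_2|\,\|\Phi_{Y'}\|_{L^2(X)}+\sqrt2\,q_i\|Y''\|_2 .$$
The last term has mean $\ple h_iD^{-1/4}$. Lemma \ref{lem:pauli}, applied to rank one projections, gives $\|\Phi_{Y'-Y}\|_{L^2(X)}\le\sqrt r\,\|Y'-Y\|_1$. Finally, $Y$ is a Haar conjugate of a fixed matrix, so $\E\|\Phi_Y\|_{L^2(X)}^2\le\|Y\|_2^2\le C/D$. Since $|c_2|\ple1$, this proves \eqref{eq:Z} and completes the proof of Proposition \ref{prop:walk}.\qed

\section{Proof of the main result}\label{sec:proof}

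\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Proposition \ref{prop:lower}. For the upper bound we may assume $\Lambda\ne I$. For small $\tau$, the matrix $\Lambda'=I+(1+\tau)\Delta$ is $2\kappa$-regular, and \eqref{eq:I} gives $-\log\det\Lambda'\le(1+C(\kappa)\tau)\cI$. Apply Proposition \ref{prop:walk} to $\Lambda'$, and put
$$\Sigma=U\Lambda'U^*,\qquad\Gamma=\E[\chi\chi^*\,|\,U]=\Sigma+\cE,\qquad n=\lceil\tau k\rceil .$$
Then $(1+\tau)D\rho=\Sigma+\tau I$. For $\eta$ and $\tau$ small in terms of $\kappa$ and $\epsilon$, we have $k+n\le(1+\epsilon)\cI/L+C_{\kappa,\epsilon}$. So it suffices to show that $\Sigma+\tau I\in\cC_{k+n}$ with probability tending to one. The estimates below hold with probability tending to one over $U$, by Markov's inequality. First,
$$\E\big[\|\psi-\chi\|^2\,\big|\,U\big]=o(k).$$

Suppose that $k\le D^{1/4}$. Averaging Lemma \ref{lem:round} conditionally on $U$ gives $\Gamma+\frac\tau2I\in\cC_{k+n}$. Since $\tn\cE=o(r^{-1/2})$, Corollary \ref{cor:ball} gives $\frac\tau2I-\cE\in\cC_1$. The sum of these two matrices is $\Sigma+\tau I$.

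Suppose that $k>D^{1/4}$. Then $\|\cE\|_2^2=o(k)$. Conditionally on $U$, write $\chi=\Gamma^{1/2}\xi$ with $\E[\xi\xi^*\,|\,U]=I$, adding independent noise on $\ker\Gamma$ if necessary. Put $\chi'=\Sigma^{1/2}\xi$ and $Q=\Gamma^{1/2}-\Sigma^{1/2}$. Since $\cE=\Gamma^{1/2}Q+Q\Sigma^{1/2}$ and $\Sigma\ge I/(2\kappa)$,
$$\E\big[\|\chi-\chi'\|^2\,\big|\,U\big]=\|Q\|_2^2\le2\kappa\|\cE\|_2^2=o(k).$$
Thus $\chi'$ has conditional second moment exactly $\Sigma$, and $\E[\|\psi-\chi'\|^2\,|\,U]=o(k)$. Averaging Lemma \ref{lem:round} for the pair $(\psi,\chi')$ gives $\Sigma+\tau I\in\cC_{k+n}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For many fermions and $M/D\ge c>1$, the Slater number of a random induced state is given by a count of entropy. The state requires $-\log\det(D\rho)$, and each determinant supplies $r(N-r)\log r$. At the last step, to Slater number one, the representation theory of $U(N)$ corrects this count by the factor $1-\nu+\nu^2$.

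Four cases remain open. For $M/D\to c<1$, Corollary \ref{cor:ensemble} only places $m\SN(\rho)/D$ asymptotically between $1-c$ and $1$; we expect the lower value. We have not resolved the window $M/D\to1$, in which the logarithmic drop takes place and which contains the Hilbert--Schmidt measure. For fixed $k\ge2$, we have not found the constant in the threshold for $\SN(\rho)\le k$. Finally, our asymptotic results require $r\to\infty$. For fixed $r$, the logarithm of the degree of the Grassmannian is comparable to its dimension, so Lemmas \ref{lem:net} and \ref{lem:hermite} no longer give matching constants.

\end{document}
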